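\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The optimal spatial order of Toeplitz schemes for time-space fractional convection-diffusion equations with constant coefficients and smooth sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast solvers for time-space fractional convection-diffusion equations (TSFCDEs) use the Toeplitz structure of the discrete problem. We determine how much accuracy this structure allows. We consider orders $0<\alpha<1$ in time and $1<\beta<2$ in space, constant coefficients, zero initial and boundary values, smooth sources vanishing near $t=0$, and uniform grids containing both endpoints. Let $m\in[\beta-1,\beta/2]$ be the smaller of the two boundary exponents of the equation. No scheme that is Toeplitz in space and a convolution in time, with a translation-invariant treatment of the source, has spatial order above $1+m$, even in the discrete $L_1$ norm. The matrix entries are arbitrary, and neither consistency nor stability is assumed. In particular, second order is impossible. We then construct an unconditionally stable implicit Toeplitz scheme with error $\mathcal O(\tau^2+h^{1+m})$ in the maximum norm. Hence the optimal order in this class is exactly $1+m$.
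\end{abstract}

\section{Introduction}
Fractional convection-diffusion equations describe transport with long waiting times and long jumps. Their discretizations have dense matrices, which can be handled cheaply when they are Toeplitz. We study the price of this structure for the TSFCDE
\begin{equation}
\begin{cases}
\partial_t^\alpha u=Lu+f,\quad L=\gamma\partial_x+d_+\,{}_0D_x^\beta+d_-\,{}_xD_1^\beta, & 0<x<1,\ 0<t\le T,\\
u(x,0)=0,\quad u(0,t)=u(1,t)=0.
\end{cases}
\label{pde}
\end{equation}
Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, and ${}_0D_x^\beta$, ${}_xD_1^\beta$ are the left and right Riemann--Liouville derivatives of order $\beta\in(1,2)$. The coefficients are constants with $\gamma\in\mathbb R$, $d_\pm\ge0$ and $d_++d_->0$. We call $f$ \emph{admissible} if $f\in C^\infty([0,1]\times[0,T])$ and $f$ vanishes for $t$ near $0$. Such sources create no singularity in time, so they isolate the question of spatial accuracy.

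Gu, Huang, Ji, Carpentieri and Alikhanov \cite{Gu} discretized this equation, with coefficients that may depend on $t$, by the L2-$1_\sigma$ formula \cite{Al} and weighted shifted Gr\"unwald differences \cite{HSC}. Their error bound $\mathcal O(\tau^2+h^2)$ presupposes a smooth solution. Their matrices are exactly Toeplitz, and for constant coefficients they invert them by the Gohberg--Semencul formula \cite{GS}.

Smooth sources, however, do not give smooth solutions. Near the endpoints the solution typically behaves like $x^\mu$ and $(1-x)^\nu$, where
\begin{equation}
\mu=\frac\beta2+\frac1\pi\arctan\Big(\frac{d_+-d_-}{d_++d_-}\tan\frac{\pi\beta}2\Big),\qquad \nu=\beta-\mu;
\label{munu}
\end{equation}
see \cite{EHR,Er,DRSV}. Both exponents lie in $[\beta-1,1]$. We put
\[
m=\min\{\mu,\nu\}\le\beta/2<1 .
\]
The resulting loss of accuracy is well documented for particular schemes. For one-sided stationary problems, Hao and Cao \cite{HC} observed that the weighted shifted Gr\"unwald scheme has order $\beta-1=m$ in the maximum norm. For the fractional Laplacian, Han and Wu \cite{HW} describe $\beta/2=m$ as the bottleneck in that norm for difference schemes on uniform grids, such as those of \cite{HO}. The remedies in \cite{HC,HW} are a correction computed from two grids and mesh grading, respectively. Neither is a single Toeplitz scheme. We know of no earlier lower bound for all Toeplitz schemes, and of no earlier Toeplitz scheme with order $1+m$ in the maximum norm.

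In this paper we show that the best spatial order of a Toeplitz scheme (Definition \ref{def}) for (\ref{pde}) with admissible sources is $1+m$. Theorem \ref{lower} gives three admissible sources such that every Toeplitz scheme has an $L_1$ error of at least $ch^{1+m}-\mathcal O(\tau^p)$, for every $p$, on one of them. So no change of the weights in \cite{Gu}, and no compact or piecewise linear Galerkin variant on the same grid, extends the second order estimate from smooth solutions to smooth sources. Theorem \ref{upper} attains the order $1+m$ in the maximum norm, with convection included. This is one full order above the rates just quoted.

The obstruction is the rank two identity behind the Gohberg--Semencul formula; see \cite{HR}, and \cite{Sa} for its continuous analogue. We show that it conflicts with Navot's expansion \cite{Na} of the trapezoidal rule at an algebraic singularity. The new scheme is fitted to the boundary behaviour, in the spirit of Il'in \cite{Il}, by discretizing the two Wiener--Hopf factors of $1-L$. These factors have been used for simulation \cite{KKPS} and for option pricing \cite{KL}. Our sign argument for the weights is a discrete form of an observation of Vigon \cite{Vi}.

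Section \ref{s2} analyses the continuous problem. Section \ref{s3} proves the order barrier, and Section \ref{s4} constructs and analyses the optimal scheme. Section \ref{s5} evaluates the order in examples, and Section \ref{s6} concludes.

\section{Boundary behaviour of the solution}\label{s2}
\subsection{Factorization of the spatial operator}
We extend functions on $[0,1]$ by zero and write $\iota=\sqrt{-1}$. Then $L$ is the Fourier multiplier on $\mathbb R$ with symbol $-\Psi$. By (\ref{munu}),
\[
\Psi(\xi)=-\iota\gamma\xi-d_+(\iota\xi)^\beta-d_-(-\iota\xi)^\beta=-\iota\gamma\xi+c_0(\iota\xi)^\mu(-\iota\xi)^\nu,\qquad c_0>0 .
\]
Fix $a,b\in[m,1)$ with $a\le\mu$, $b\le\nu$ and $a+b>1$. One may take $(a,b)=(\mu,\nu)$, after slightly lowering an exponent that equals $1$.

\begin{lemma}\label{WH}
There are completely monotone probability densities $v_\pm$ on $(0,\infty)$ whose Laplace transforms $1/\kappa_\pm$ satisfy
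\begin{equation}
1+\Psi(\xi)=\kappa_+(\iota\xi)\kappa_-(-\iota\xi),\qquad 1\le|\kappa_\pm(s)|\le C(1+|s|)\quad(\operatorname{Re}s\ge0).
\label{fac}
\end{equation}
As $y\to0$ we have $v_+(y)\sim c_+y^{\mu-1}$ and $v_-(y)\sim c_-y^{\nu-1}$ with $c_\pm>0$. For all $y>0$ and $j\ge0$,
\begin{equation}
|v_+^{(j)}(y)|\le C_jy^{a-1-j},\qquad |v_-^{(j)}(y)|\le C_jy^{b-1-j}.
\label{vb}
\end{equation}
\end{lemma}
\textbf{Proof}. The operator $L$ generates a L\'evy process with jump density $d_\mp|y|^{-1-\beta}/\Gamma(-\beta)$ for $\pm y>0$. Whenever the jump density is completely monotone on both half-lines, the Wiener--Hopf factors of $1+\Psi$ are complete Bernstein functions; see \cite{Ro} and \cite[Theorem 1.1 and (2.7)]{Kw}. Normalizing them by $\kappa_\pm(0)=1$ gives (\ref{fac}). The reciprocal of a complete Bernstein function is a nonnegative constant plus the Laplace transform of a completely monotone function \cite[Theorem 3.6, Proposition 3.8]{Kw}.

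To find the growth of $\kappa_\pm$, put
\[
r(\xi)=\log(1+\Psi(\xi))-\log c_0-\mu\log(1+\iota\xi)-\nu\log(1-\iota\xi).
\]
Then $r\in C^1(\mathbb R)$, and $r=\mathcal O(|\xi|^{1-\beta})$, $r'=\mathcal O(|\xi|^{-\beta})$ at infinity. So $r$ is H\"older continuous on $\mathbb R\cup\{\infty\}$. By the Plemelj--Privalov theorem, $r(\xi)=r_+(\iota\xi)+r_-(-\iota\xi)$, where $r_\pm$ are holomorphic in the right half-plane and continuous on its closure, including $\infty$. The functions
\[
\kappa_+(s)(1+s)^{-\mu}e^{-r_+(s)}\quad\text{and}\quad c_0(1-s)^\nu e^{r_-(-s)}/\kappa_-(-s)
\]
agree on the imaginary axis. Together they form a zero-free entire function of polynomial growth, which must be constant. Thus $\kappa_+(s)/s^\mu$ and $\kappa_-(s)/s^\nu$ have positive limits as $s\to+\infty$, and the additive constants in $1/\kappa_\pm$ vanish. Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT} give the asymptotics of $v_\pm$.

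A decreasing probability density is at most $1/y$, so (\ref{vb}) holds for $j=0$. Bernstein's representation gives $|v_\pm^{(j)}(y)|\le C_jy^{-j}v_\pm(y/2)$, which proves the other cases. \hfill$\Box$

\medskip
Define
\[
K_\pm g(x)=\int_0^\infty v_\pm(y)\,g(x\mp y)\,dy .
\]
On the whole line, $(1-L)^{-1}=K_+K_-$. The reflection $x\mapsto1-x$ interchanges $(v_+,\mu,a)$ and $(v_-,\nu,b)$.

\subsection{Analysis of the continuous problem}
Let $\mathcal H$ consist of the functions in $H^{\beta/2}(\mathbb R)$ supported in $[0,1]$. It embeds in $C^{(\beta-1)/2}(\mathbb R)$, and $C_c^\infty(0,1)$ is dense in it. Since $\operatorname{Re}\Psi$ is a positive multiple of $|\xi|^\beta$, the form of $-L$ is bounded and coercive on $\mathcal H$. For $\operatorname{Re}q>0$, the equation $(q-L)u=F$ in $(0,1)$ therefore has a unique solution $u=G_qF\in\mathcal H$. The operator $G_q:\mathcal H'\to\mathcal H$ is holomorphic in $q$ and uniformly bounded.

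With $\delta(x)=\min\{x,1-x\}$, let $X_k$ be the space of $F\in C^k(0,1)$ with
\[
\|F\|_{X_k}=\|F\|_\infty+\sum_{j=1}^k\|\delta^{\,j-m}F^{(j)}\|_\infty<\infty .
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,4/5]$ and $\chi=0$ on $[9/10,\infty)$. Let $\bm 1_+$ be the indicator function of $(0,\infty)$.

\begin{lemma}\label{rep}
{\rm(i)} If $u\in\mathcal H$ and the restriction $F$ of $(1-L)u$ to $(0,\infty)$ is square integrable, then $u=K_+(\bm1_+K_-F)$.

{\rm(ii)} If $F\in X_0$ and $u=G_1F$, then on $[0,3/4]$
\begin{equation}
u=K_+\big(\bm1_+[K_-(\chi F)+S]\big),\qquad \|S\|_{C^j[0,3/4]}\le C_j\|u\|_{\mathcal H}\quad(j\ge0).
\label{loc}
\end{equation}
Moreover,
\begin{equation}
\ell(u):=\lim_{x\downarrow0}\frac{u(x)}{x^\mu}=\frac{c_+}\mu\Big(\int_0^1v_-\chi F\,dx+S(0)\Big).
\label{ell}
\end{equation}
\end{lemma}
\textbf{Proof}. In both cases let $\Phi=(1-L)u\in H^{-\beta/2}(\mathbb R)$ and $g=K_-\Phi=\kappa_+(\partial_x)u$. Then $u=K_+g$. By (\ref{fac}) and the Paley--Wiener theorem, $g$ lies in $H^{\beta/2-1}(\mathbb R)$ and is supported in $[0,\infty)$.

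On $(0,\infty)$, $K_-\Phi$ depends only on the restriction of $\Phi$ to $(0,\infty)$. In case (i) it equals $K_-F$ there. In case (ii) it equals $K_-(\chi F)+S$ with $S=K_-((1-\chi)\Phi)$. The bounds for $S$ hold because $(1-\chi)\Phi$ is supported in $[4/5,\infty)$ and all derivatives of $v_-$ are square integrable away from $0$.

This identifies $g$ up to a distribution supported at $0$. That distribution lies in $H^{\beta/2-1}$, and so it vanishes, since $\beta/2-1>-1/2$. Finally, $K_-(\chi F)+S$ is continuous at $0$, so (\ref{ell}) follows from $v_+\sim c_+y^{\mu-1}$. \hfill$\Box$

\begin{lemma}\label{reg}
Let $k\ge0$ and $F\in X_k$. Then $q\mapsto G_qF$ is holomorphic from $\operatorname{Re}q>0$ into $X_{k+1}$, and
\[
\|G_qF\|_{X_{k+1}}\le C_k(1+|q|)^{k+1}\|F\|_{X_k}.
\]
\end{lemma}
\textbf{Proof}. First let $q=1$. We use two facts that depend only on (\ref{vb}). If $H$ is bounded and supported in $[0,1]$, then $\|K_-H\|_{C^b[0,1]}\le C\|H\|_\infty$. If $g\in C^b[0,3/4]$, then
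\[
\big(K_+(\bm1_+g)\big)'(x)=v_+(x)g(x)+\int_0^xv_+'(x-y)\,[g(y)-g(x)]\,dy .
\]
Because $a+b>1$, this is bounded by $Cx^{a-1}\|g\|_{C^b}$.

Let $\vartheta=x\,d/dx$. Substituting $y=xz$ in the integrals shows that, for $x>0$,
\[
\vartheta K_\pm=K_\pm\vartheta+\widetilde K_\pm ,
\]
where $\widetilde K_\pm$ has the kernel $(yv_\pm)'$. These kernels again satisfy (\ref{vb}). Apply $\vartheta^n$, $n\le k$, to (\ref{loc}). The functions $\vartheta^n(\chi F)$ are bounded, so the two facts give
\[
|(\vartheta^nu)'(x)|\le Cx^{a-1}\|F\|_{X_k},\qquad 0<x\le3/4 .
\]
Hence $|u^{(j)}(x)|\le Cx^{a-j}\|F\|_{X_k}$ there for $1\le j\le k+1$. Reflection handles $[1/4,1)$.

For general $q$, the assertions hold with values in $X_0$ because $\mathcal H\subset X_0$. The identity $G_q=G_1+(1-q)G_1G_q$ and induction complete the proof. \hfill$\Box$

\medskip
Extend an admissible $f$ smoothly to have compact support in $t>0$, and let $\hat f$ be its Laplace transform. The weak solution of (\ref{pde}) is
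\begin{equation}
u(t)=\frac1{2\pi\iota}\int_{\operatorname{Re}s=1}e^{st}\,G_{s^\alpha}\hat f(s)\,ds .
\label{sol}
\end{equation}
It vanishes before the support of $f$ begins. Since $\hat f$ decays faster than any power on the contour, Lemma \ref{reg} gives
\begin{equation}
u(t)=G_1F(t),\qquad F=f+u-\partial_t^\alpha u\in C^\infty(\mathbb R;X_k)\quad\text{for every }k.
\label{smooth}
\end{equation}

\section{Order barrier for Toeplitz schemes}\label{s3}
\subsection{Toeplitz schemes and the resulting rank condition}
Let $h=1/N$, $\tau=T/M$, $x_i=ih$ and $t_j=j\tau$, with $N\ge3$. The vector $\bm u^j=(u_i^j)_{i=1}^{N-1}$ approximates $u(x_i,t_j)$.

\begin{definition}\label{def}
A Toeplitz scheme on this grid is a recursion
\begin{equation}
\sum_{s=1}^jA_{j-s}\bm u^s=\bm f^j,\qquad 1\le j\le M,
\label{toep}
\end{equation}
with the following two properties.
\begin{enumerate}
\item The $A_j$ are real Toeplitz matrices that do not depend on $f$, and $A_0$ is invertible.
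\item If $f=\psi(t)e^{\lambda x}$, then each $\bm f^j$ is a scalar multiple of $(e^{\lambda x_i})_{i=1}^{N-1}$.
\end{enumerate}
\end{definition}
The entries may depend on $h,\tau,\alpha,\beta,\gamma,d_\pm$ in any way. The second property holds for point values, cell averages, the weighted averages of compact schemes, and piecewise linear finite element loads.

Put $\sigma=1-\alpha/2$ and $v^{(\sigma)}=\sigma v^{j+1}+(1-\sigma)v^j$. The L2-$1_\sigma$ formula $\Delta_j^\alpha v$ is the Caputo derivative at $t_{j+\sigma}$ of an interpolant of $v$. On $[t_{s-1},t_s]$, $s\le j$, this interpolant is the quadratic through $t_{s-1},t_s,t_{s+1}$, and on $[t_j,t_{j+1}]$ it is linear.

\begin{lemma}[\cite{Al}]\label{time}
For $0\le j<M$ one has $\Delta_j^\alpha v=\sum_{s=0}^jc_s^j(v^{s+1}-v^s)$, where $c_s^j$ depends only on $j-s$ if $s\ge1$, and
\[
c_j^j\ge\dots\ge c_0^j\ge\frac1{2T^\alpha\Gamma(1-\alpha)},\qquad
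\tau\sum_{s=0}^jc_s^j=\frac{t_{j+\sigma}^{1-\alpha}}{\Gamma(2-\alpha)} .
\]
Moreover $v^{(\sigma)}\Delta_j^\alpha v\ge\frac12\Delta_j^\alpha(v^2)$, and $|\Delta_j^\alpha v-\partial_t^\alpha v(t_{j+\sigma})|\le C\tau^{3-\alpha}\|v\|_{C^3[0,T]}$.
\end{lemma}

For an admissible source and small $\tau$, the scheme of \cite{Gu} gives $\bm u^0=\bm u^1=0$. The exceptional coefficient $c_0^j$ then drops out, and that scheme has the form (\ref{toep}).

For three functions $P_1,P_2,P_3$ of $t$ with values in row vectors of length $3$, define
\[
\mathcal D_\tau[P_1,P_2,P_3](t_j)=\tau^2\sum_{\substack{j_1+j_2+j_3=j\\ j_1,j_2,j_3\ge1}}\det\big(P_1(t_{j_1});P_2(t_{j_2});P_3(t_{j_3})\big).
\]

\begin{lemma}\label{rank}
Let $u_{k,i}^j$ be the solutions of a Toeplitz scheme for the sources $\psi(t)e^{\lambda_kx}$, $k=1,2,3$. For any functions $\varphi_1,\varphi_2,\varphi_3$ on $[0,1]$, let $B_r^h$ be the row with entries
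\begin{equation}
B_{rk}^h(t_j)=\sum_{i=1}^{N-1}u_{k,i}^j\Big[e^{\lambda_kh/2}\varphi_r\big(x_i+\tfrac h2\big)-e^{-\lambda_kh/2}\varphi_r\big(x_i-\tfrac h2\big)\Big].
\label{Bh}
\end{equation}
Then $\mathcal D_\tau[B_1^h,B_2^h,B_3^h](t_j)=0$ for all $j\le M$.
\end{lemma}
\textbf{Proof}. Continue (\ref{toep}) to all $j$ by setting the missing $A_j$ and $\bm f^j$ to zero. We work over the field of formal Laurent series in $z$. The matrix $\sum_jA_jz^j$ is an invertible Toeplitz matrix $(\mathsf a_{i-l})$. Put $U_{k,i}=\sum_ju_{k,i}^jz^j$ and $U_{k,0}=U_{k,N}=0$.

By Definition \ref{def}, the vector $(\sum_l\mathsf a_{i-l}U_{k,l})_i$ is a multiple of $(e^{\lambda_kx_i})_i$. Subtracting $e^{\lambda_kh}$ times row $i$ from row $i+1$ gives
\[
\sum_{l=0}^{N-1}\mathsf a_{i-l}W_{k,l}=0\quad(1\le i\le N-2),\qquad W_{k,l}=U_{k,l+1}-e^{\lambda_kh}U_{k,l}.
\]
The matrix of this system has size $(N-2)\times N$ and does not depend on $k$. It contains $N-2$ rows of an invertible matrix as a submatrix, so its kernel has dimension $2$. Thus $W_1,W_2,W_3$ are linearly dependent.

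Summation by parts gives
\[
\sum_jB_{rk}^h(t_j)z^j=-e^{-\lambda_kh/2}\sum_{l=0}^{N-1}\varphi_r\big(x_l+\tfrac h2\big)W_{k,l}.
\]
This $3\times3$ matrix is therefore singular. Take the coefficient of $z^j$ in its determinant. \hfill$\Box$

\subsection{Lower bound for the error}
We now show that the nodal values of the exact solutions violate Lemma \ref{rank} by a quantity of size $h^{1+m}$. In the next two lemmas we assume $\mu=m$.

For real $\lambda_k$ and $\varphi_r\in C^\infty[0,1]$, put $z_k=G_qe^{\lambda_kx}$ and define the rows
\begin{gather*}
Y_r(q)=\Big(\int_0^1z_k\,(\varphi_r'+\lambda_k\varphi_r)\,dx\Big)_{k=1}^3\quad(r=1,2,3),\\
Y_4(q)=\big(\lambda_k\ell(z_k)\big)_{k=1}^3 .
\end{gather*}

\begin{lemma}\label{cont}
For every choice of $\lambda_k$ and $\varphi_r$, $\det(Y_1;Y_2;Y_3)$ vanishes identically. There are $\lambda_1,\lambda_2,\lambda_3$ and $\varphi_1,\varphi_2\in C_c^\infty(0,1)$ such that $Q=\det(Y_1;Y_2;Y_4)$ satisfies $Q(1)\ne0$.
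\end{lemma}
\textbf{Proof}. Let $w_k=z_k'-\lambda_kz_k$, which is integrable by Lemma \ref{reg}. Then $Y_{rk}=-\int w_k\varphi_r$ for $r\le3$, and $(q-L)w_k=0$ in $(0,1)$.

Choose $(\eta_1,\eta_2)\ne0$ so that
\[
z(x)=\int_0^xe^{\lambda_3(x-y)}(\eta_1w_1+\eta_2w_2)(y)\,dy
\]
vanishes at $x=1$. Integration by parts shows that $z-\eta_1z_1-\eta_2z_2$ is in $C^1[0,1]$ and vanishes at both ends. Hence $z\in\mathcal H$. In $(0,1)$ we have $(\partial_x-\lambda_3)(q-L)z=0$, so $z=\eta_3z_3$ for some $\eta_3$. Therefore $\eta_1w_1+\eta_2w_2=\eta_3w_3$, which proves the first assertion.

Now take $q=1$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,-1,-\Lambda)$. We have $\int w_1e^{-x}=\int w_2e^x=0$, whereas coercivity gives
\[
\int w_1e^x=-2\int z_1e^x<0,\qquad \int w_2e^{-x}=2\int z_2e^{-x}>0 .
\]
So $w_1,w_2$ are linearly independent. Choose $\varphi_1,\varphi_2\in C_c^\infty(0,1)$, independently of $\Lambda$, so that $(Y_{rk}(1))_{r,k\le2}$ is the identity matrix. Then
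\[
Q(1)=-\Lambda\ell(z_3)-\ell(z_1)Y_{13}+\ell(z_2)Y_{23}.
\]

Every $v\in\mathcal H$ satisfies $|v(x)|\le Cx^{(\beta-1)/2}\|v\|_{\mathcal H}$. Hence
\[
\|z_3\|_{\mathcal H}\le C\|e^{-\Lambda x}\|_{\mathcal H'}\le C\Lambda^{-(\beta+1)/2}=o(1/\Lambda)\qquad(\Lambda\to\infty).
\]
Thus $Y_{13},Y_{23}\to0$. On the other hand, (\ref{loc}) and (\ref{ell}) give
\[
\Lambda\ell(z_3)\ge\frac{c_+}\mu\,v_-(\tfrac12)\,(1-e^{-\Lambda/2})-o(1).
\]
So $Q(1)<0$ for large $\Lambda$. \hfill$\Box$

\medskip
The next lemma is the leading term of Navot's expansion \cite{Na}, under the regularity available here. We write $\zeta$ for the Riemann zeta function.

\begin{lemma}\label{navot}
Let $\eta\in C^2[0,1]$ vanish near $1$, and let $u=G_1F$. Uniformly for $F$ in compact subsets of $X_1$,
\[
h\sum_{i=1}^{N-1}(u\eta)(x_i)=\int_0^1u\eta\,dx+\zeta(-m)\,\ell(u)\,\eta(0)\,h^{1+m}+o(h^{1+m}),
\]
and $\zeta(-m)<0$.
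\end{lemma}
\textbf{Proof}. Let $\epsilon_i$ be the error of the trapezoidal rule for $u\eta$ on $[x_i,x_{i+1}]$. Lemma \ref{reg} gives $|(u\eta)^{(j)}|\le Cx^{m-j}\|F\|_{X_1}$ for $j\le2$. Hence
\[
h^{-1-m}|\epsilon_i|\le C(i+1)^{m-2}\|F\|_{X_1},
\]
which is summable because $m<1$. For fixed $i$, (\ref{ell}) gives
\[
h^{-1-m}\epsilon_i\to\ell(u)\eta(0)\Big[\frac{i^m+(i+1)^m}2-\int_i^{i+1}y^m\,dy\Big].
\]
The brackets are negative by concavity, and their sum is $\zeta(-m)$. Dominated convergence proves the expansion. The functionals $F\mapsto h^{-1-m}\sum_i\epsilon_i$ are uniformly bounded on $X_1$, so the convergence is uniform on compact sets. \hfill$\Box$

\begin{theorem}\label{lower}
Consider (\ref{pde}) with constant coefficients. Let $\psi\in C_c^\infty(0,\infty)$ be not identically zero on $[0,T/3]$. There are real $\lambda_1,\lambda_2,\lambda_3$ and positive constants $c,h_0,\tau_0$ and $C_p$ $(p\ge1)$ with the following property. Let $u_k$ be the solution for $f=\psi(t)e^{\lambda_kx}$. Every Toeplitz scheme with $h\le h_0$ and $\tau\le\tau_0$ satisfies, for every $p\ge1$,
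\[
E:=\max_{1\le k\le3}\ \max_{1\le j\le M}\ h\sum_{i=1}^{N-1}\big|u_k(x_i,t_j)-u_{k,i}^j\big|\ \ge\ c\,h^{1+m}-C_p\tau^p .
\]
\end{theorem}
\textbf{Proof}. Reflection preserves the form (\ref{toep}) and turns $e^{\lambda x}$ into a constant multiple of $e^{-\lambda x}$. So we may assume $\mu=m$, and also $E\le1$. Take $\lambda_k,\varphi_1,\varphi_2$ from Lemma \ref{cont}. Let $\varphi_3$ be smooth, equal to $1$ near $0$ and to $0$ near $1$.

Define rows $B_1(t),\dots,B_4(t)$ in the same way as $Y_1,\dots,Y_4$, with $u_k(t)$ in place of $z_k$. By (\ref{sol}) and (\ref{smooth}), they are smooth on $\mathbb R$, vanish for $t\le0$, and have Laplace transforms $\hat\psi(s)Y_r(s^\alpha)$. For $r=3,4$ put
\[
D_r(t)=\iint_{\mathbb R^2}\det\big(B_1(t');B_2(t'');B_r(t-t'-t'')\big)\,dt'\,dt''.
\]
Lemma \ref{cont} gives $D_3=0$ and $\hat D_4(s)=\hat\psi(s)^3Q(s^\alpha)$.

We first show that $D_4$ does not vanish identically on $(0,T)$. Since $z_k=G_1(e^{\lambda_kx}+(1-q)z_k)$, formula (\ref{ell}) shows that $Q$ is holomorphic with $|Q(q)|\le C(1+|q|)$. As $\alpha<1$, the function $(1+s)^{-3}Q(s^\alpha)$ is holomorphic and $\mathcal O(|s|^{-2})$ in a sector $|\arg s|<\pi/2+\epsilon$. Its inverse Laplace transform $R$ is continuous and vanishes for $t\le0$. Bending the contour into the left half-plane shows that $R$ is real analytic for $t>0$. It is not identically zero because $Q(1)\ne0$, so $\inf\operatorname{supp}R=0$. Now
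\[
D_4=R*(1+\partial_t)^3(\psi*\psi*\psi).
\]
By Titchmarsh's theorem \cite{Ti}, the left endpoints of supports add under convolution on the half-line. Hence
\[
\inf\operatorname{supp}D_4=3\inf\operatorname{supp}\psi<T ,
\]
and we may fix $t^*<T$ with $D_4(t^*)\ne0$.

Next we expand the discrete identity. The bracket in (\ref{Bh}) equals $h(\varphi_r'+\lambda_k\varphi_r)(x_i)+\mathcal O(h^3)$. At $x=0$, the function $\varphi_r'+\lambda_k\varphi_r$ equals $0$ for $r=1,2$ and $\lambda_k$ for $r=3$. By Lemma \ref{navot} and (\ref{smooth}), uniformly in $j$ and in the scheme,
\begin{align*}
B_r^h(t_j)&=B_r(t_j)+\mathcal O(E)+o(h^{1+m}),\qquad r=1,2,\\
B_3^h(t_j)&=B_3(t_j)+\zeta(-m)h^{1+m}B_4(t_j)+\mathcal O(E)+o(h^{1+m}).
\end{align*}
The trilinear map $\mathcal D_\tau$ is bounded in the supremum norm, uniformly in $\tau$. The integrand defining $D_r(t_j)$ belongs to $C_c^\infty(\mathbb R^2)$, with bounds uniform in $j$. Poisson summation therefore gives
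\[
\mathcal D_\tau[B_1,B_2,B_r](t_j)=D_r(t_j)+\mathcal O(\tau^p).
\]
Inserting these expansions in Lemma \ref{rank} and using $D_3=0$, we obtain
\[
0=\zeta(-m)D_4(t_j)\,h^{1+m}+\mathcal O(E)+\mathcal O(\tau^p)+o(h^{1+m}).
\]
Choose $t_j$ nearest to $t^*$. For small $\tau$ we have $|D_4(t_j)|\ge|D_4(t^*)|/2$, and the theorem follows. \hfill$\Box$

\begin{remark}
If $\tau\le h^\epsilon$ for some fixed $\epsilon>0$, then $E\ge\frac c2h^{1+m}$ for small $h$. So no family of Toeplitz schemes satisfies a bound $\mathcal O(\tau^{r'}+h^r)$ with $r'>0$ and $r>1+m$ for all three sources. The same holds in the discrete $L_2$ and maximum norms, which dominate the discrete $L_1$ norm.
\end{remark}

\section{Implicit difference scheme of optimal order}\label{s4}
\subsection{Construction of the scheme}
Let $V_h$ be the space of sequences on $\mathbb Z$ that vanish outside $1\le i\le N-1$. We write $(v,w)=h\sum_{i=1}^{N-1}v_iw_i$ and $\|v\|=(v,v)^{1/2}$, and $\|v\|_\infty$ for the maximum of $|v_i|$ over these interior nodes. Put
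\[
p_k^\pm=\int_{kh}^{(k+1)h}v_\pm(y)\,dy,\qquad p^\pm(z)=\sum_{k\ge0}p_k^\pm z^k,\qquad (K_\pm^hv)_i=\sum_{k\ge0}p_k^\pm v_{i\mp k}.
\]
The operator $K_\pm^h$ is the product midpoint rule for $K_\pm$ at $x_i\pm h/2$. The two half-step shifts cancel in the product $K_+^hK_-^h$. We define the spatial difference operator by
\begin{equation}
(L_hv)_i=\sum_{k\in\mathbb Z}\omega_kv_{i-k},\qquad \sum_{k\in\mathbb Z}\omega_kz^k=1-\frac1{p^+(z)\,p^-(1/z)}\quad(|z|=1).
\label{Lh}
\end{equation}
It includes the convection term. The scheme is to find $\bm u^j\in V_h$ with $\bm u^0=0$ and
\begin{equation}
\Delta_j^\alpha u_i=(L_h\bm u^{(\sigma)})_i+f_i^{j+\sigma},\qquad 1\le i\le N-1,\quad 0\le j\le M-1,
\label{ids}
\end{equation}
where $f_i^{j+\sigma}=f(x_i,t_{j+\sigma})$. As before, it has the form (\ref{toep}) for admissible $f$ and small $\tau$.

\subsection{Stability and convergence}
\begin{lemma}\label{mono}
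The weights in (\ref{Lh}) are well defined and absolutely summable, with $\omega_k\ge0$ for $k\ne0$ and $\sum_k\omega_k=0$. On bounded sequences, $I-L_h=(K_+^hK_-^h)^{-1}$. For $v\in V_h$,
\begin{equation}
(L_hv,v)\le0,\qquad \|v\|_\infty\le C\|(I-L_h)v\|,
\label{diss}
\end{equation}
with $C$ independent of $h$.
\end{lemma}
\textbf{Proof}. Since $v_\pm$ are completely monotone, so are the sequences $(p_k^\pm)$. For such a sequence with $p_0^\pm>0$ one has
\[
1/p^\pm(z)=\rho_0^\pm-\sum_{k\ge1}\rho_k^\pm z^k\qquad(|z|<1),
\]
where $(\rho_k^\pm)_{k\ge1}$ is again completely monotone \cite{LL}. In particular it is nonnegative and nonincreasing. Letting $z\uparrow1$ gives $\rho_0^\pm-\sum_{k\ge1}\rho_k^\pm=1$. This proves the summability, the zero sum and the formula for $I-L_h$. For $k\ge1$,
\[
\omega_{\pm k}=\rho_k^\pm\rho_0^\mp-\sum_{l\ge1}\rho_{k+l}^\pm\rho_l^\mp\ \ge\ \rho_k^\pm\Big(\rho_0^\mp-\sum_{l\ge1}\rho_l^\mp\Big)\ge0 .
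\]
Hence $(L_hv,v)=-\frac h2\sum_{k\ne0}\omega_k\sum_{i\in\mathbb Z}(v_i-v_{i-k})^2\le0$.

The signs also give a comparison principle. If a bounded sequence $w$ satisfies $(I-L_h)w\ge0$ at the interior nodes and $w\ge0$ elsewhere, then $w\ge0$, since a negative minimum is impossible. Let $F=(I-L_h)v$ at the interior nodes and $F=0$ elsewhere. Comparison gives $|v|\le K_+^hK_-^h|F|$.

The functions $v_\pm$ decrease. By Chebyshev's integral inequality, every entry of $K_+^hK_-^h$ is at most
\[
\sum_{l\ge0}p_l^+p_l^-\le h\int_0^\infty v_+v_-\,dy .
\]
The integral is finite because $a+b>1$ and $v_\pm\le1/y$. Thus $\|v\|_\infty\le Ch\sum_i|F_i|\le C\|F\|$. \hfill$\Box$

\medskip
The main estimate compares the continuous and discrete solution operators on a half-line.

\begin{lemma}\label{half}
Let $F\in C^2(0,\infty)$ be bounded, with $|F^{(j)}(x)|\le x^{m-j}$ for $j=1,2$. Put $w=K_+(\bm1_+K_-F)$ and $W=K_+^h(\bm1_+K_-^hF)$. Then
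\[
\sup_{i\in\mathbb Z}|W_i-w(x_i)|\le Ch^{1+m},\qquad ((I-L_h)W)_i=F(x_i)\quad(i\ge1).
\]
\end{lemma}
\textbf{Proof}. The second assertion holds because $(K_-^h)^{-1}$ at node $i$ uses only nodes $\ge i$. For the first, both functions vanish when $i\le0$, so let $i\ge1$.

Let $J_k=[kh,(k+1)h]$ have midpoint $y_k$, and let $H\in C^2(J_k)$. For either sign,
\begin{equation}
\Big|\int_{J_k}vH\,dy-p_kH(y_k)\Big|\le h(p_k-p_{k+1})\max_{J_k}|H'|+h^2p_k\max_{J_k}|H''| .
\label{cell}
\end{equation}
Indeed, expand $H$ at $y_k$. In the linear term one may replace $v$ by $v-v((k+1)h)$, which is nonnegative and has integral at most $p_k-p_{k+1}$. The differences $p_k-p_{k+1}$ sum to $p_0$. By (\ref{vb}), $p_0^-\le Ch^b$ and $p_k^+\le Ch^a(k+1)^{a-1}$.

\emph{The factor $K_-$.} Put $g=K_-F$ and $\epsilon_l=g(x_l-h/2)-(K_-^hF)_l$ for $l\ge1$. Summing (\ref{cell}) with $H(y)=F(x_l-h/2+y)$ gives
\[
|\epsilon_l|\le Ch^{1+b}x_l^{m-1}+Ch^2\int_0^\infty y^{b-1}(x_l+y)^{m-2}\,dy\le Ch^{1+b}x_l^{m-1}.
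\]
Therefore
\[
\sum_{k=0}^{i-1}p_k^+|\epsilon_{i-k}|\le Ch^{1+m}\cdot h^{b-m}\int_0^{x_i}v_+(y)(x_i-y)^{m-1}\,dy .
\]
For $x_i\le1$ the factor after the dot is at most $Cx_i^{b-m}x_i^{a+m-1}\le C$. For $x_i>1$ it is bounded as well, as one sees by splitting the integral at $x_i-1/2$. Hence
\[
W_i=\sum_{k=0}^{i-1}p_k^+g(x_i-y_k)+\mathcal O(h^{1+m}).
\]

\emph{The factor $K_+$.} Put $r=1+m-a\in(0,1]$. For $j=1,2$ we have $(x+y)^{m-j}\le x^{r-j}y^{a-1}$. Since $a+b>1$,
\[
|g^{(j)}(x)|\le x^{r-j}\int_0^\infty v_-(y)y^{a-1}\,dy\le Cx^{r-j}.
\]
We compare the last sum with $w(x_i)=\int_0^{x_i}v_+(y)g(x_i-y)\,dy$. The oscillation of $g$ on $[0,h]$ is $\mathcal O(h^r)$, so the cell $k=i-1$ contributes $\mathcal O(h^{a+r})$. On the other cells we use (\ref{cell}) with $H(y)=g(x_i-y)$. The total difference is at most
\[
Ch^{a+r}\Big(1+\sum_{l=2}^i(i-l+1)^{a-1}l^{r-2}\Big)\le Ch^{1+m}\big(1+i^{a-1}\log(2i)\big)\le Ch^{1+m},
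\]
because $r\le1$ and $a<1$. \hfill$\Box$

\begin{lemma}\label{ellip}
For $F\in X_3$, let $G^hF\in V_h$ solve $(I-L_h)G^hF=F$ at the interior nodes. Then
\[
\|G^hF-G_1F\|_\infty\le Ch^{1+m}\|F\|_{X_3}.
\]
\end{lemma}
\textbf{Proof}. The discrete problem is uniquely solvable by (\ref{diss}). Normalize $\|F\|_{X_3}=1$, so that $u=G_1F$ is bounded in $X_4$. Put $w=\chi u$, and let $F^w$ be the restriction of $(1-L)w$ to $(0,\infty)$. We claim that $F^w$ is bounded and square integrable, and that $|(F^w)^{(j)}|\le Cx^{m-j}$ for $j=1,2$.

Away from the origin, the kernel of $L$ is a multiple of $|y|^{-1-\beta}$ on each side. On $(0,1/2]$ we have $F^w=F+L(u-w)$, and the last term is smooth because $u-w$ is supported in $[4/5,1]$. For $x\ge1/2$, split $w$ into a part supported in $[0,1/3]$ and a part in $C_c^4(0,1)$. Their images under $1-L$ are $C^2$ there, with $j$th derivatives $\mathcal O(x^{-1-\beta-j})$. This proves the claim.

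Lemmas \ref{rep}(i) and \ref{half} now give a sequence within $Ch^{1+m}$ of $w$ at all nodes, whose image under $I-L_h$ is $F^w$ for $i\ge1$. The reflected argument applies to $u-w$ on $(-\infty,1)$. Adding the two sequences, we obtain $W$ with
\[
\sup_{i\in\mathbb Z}|W_i-u(x_i)|\le Ch^{1+m},\qquad ((I-L_h)W)_i=F(x_i)\quad(1\le i\le N-1).
\]
The difference $G^hF-W$ solves the homogeneous equation at the interior nodes and is $\mathcal O(h^{1+m})$ elsewhere. Comparison with a constant completes the proof. \hfill$\Box$

\begin{theorem}\label{stab}
For all $h$ and $\tau$, all $\bm u^0\in V_h$ and all right-hand sides, the scheme (\ref{ids}) is uniquely solvable, and
\[
\max_j\|\bm u^j\|\le\|\bm u^0\|+4T^\alpha\Gamma(1-\alpha)\max_j\|f^{j+\sigma}\| .
\]
\end{theorem}
\textbf{Proof}. By (\ref{diss}), the matrix $c_j^jI-\sigma L_h$ on $V_h$ has a positive definite symmetric part, so it is invertible. We follow the energy argument of \cite{Al,Gu}. Let $Z=\max_j\|\bm u^j\|$ and $\Phi=\max_j\|f^{j+\sigma}\|$. Take the inner product of (\ref{ids}) with $\bm u^{(\sigma)}$. Lemma \ref{time} and (\ref{diss}) give
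\[
c_j^j\|\bm u^{j+1}\|^2\le\sum_{s=1}^j(c_s^j-c_{s-1}^j)\|\bm u^s\|^2+c_0^j\|\bm u^0\|^2+2\Phi Z .
\]
If $Z=\|\bm u^0\|$ there is nothing to prove. Otherwise choose $j$ with $\|\bm u^{j+1}\|=Z$. Then $c_0^jZ^2\le c_0^j\|\bm u^0\|Z+2\Phi Z$, and the lower bound for $c_0^j$ finishes the proof. \hfill$\Box$

\begin{theorem}\label{upper}
Let $u$ solve (\ref{pde}) with constant coefficients and an admissible source, and let $u_i^j$ solve (\ref{ids}). There is a constant $C$, independent of $h$ and $\tau$, such that
\[
\max_{i,j}|u(x_i,t_j)-u_i^j|\le C(\tau^2+h^{1+m}).
\]
\end{theorem}
\textbf{Proof}. Write $\varepsilon=\tau^2+h^{1+m}$. Take $F$ from (\ref{smooth}) and put $y(t)=G^hF(t)$. By Lemma \ref{ellip}, $y-u$ and all its time derivatives are $\mathcal O(h^{1+m})$ at the nodes. At the interior nodes, $L_hy=y-F$ has time derivatives bounded uniformly in $h$, and
\[
\partial_t^\alpha y-L_hy=f+\partial_t^\alpha(y-u)-(y-u)=f+\mathcal O(h^{1+m}).
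\]
By Lemma \ref{time} and Taylor's formula, $\theta^j=y(t_j)-\bm u^j$ satisfies (\ref{ids}) with $\theta^0=0$ and a right-hand side of size $\mathcal O(\varepsilon)$. Theorem \ref{stab} gives $\|\theta^j\|\le C\varepsilon$.

We also have
\begin{equation}
\|\theta^j-\theta^{j-1}\|\le C\tau\varepsilon .
\label{dt}
\end{equation}
If $f$ vanishes on $[0,\tau]$, the scheme is a convolution and commutes with a delay by one step. Then (\ref{dt}) is the preceding estimate for the source $(f(t)-f(t-\tau))/\tau$, whose derivatives are bounded uniformly in $\tau$. Otherwise $\tau$ is bounded below in terms of $f$, and (\ref{dt}) is immediate.

Lemma \ref{time} and (\ref{dt}) give $\|\Delta_j^\alpha\theta\|\le C\varepsilon$. The error equation then yields $\|(I-L_h)\theta^{(\sigma)}\|\le C\varepsilon$, so $\|\theta^{(\sigma)}\|_\infty\le C\varepsilon$ by (\ref{diss}). Thus
\[
\sigma\|\theta^{j+1}\|_\infty\le(1-\sigma)\|\theta^j\|_\infty+C\varepsilon .
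\]
Since $2\sigma-1=1-\alpha>0$, we obtain $\max_j\|\theta^j\|_\infty\le C\varepsilon$. Adding the bound for $y-u$ proves the theorem. \hfill$\Box$

\begin{remark}
For $j\ge1$ the matrix of (\ref{ids}) is one fixed Toeplitz matrix with a positive definite symmetric part. The $(1,1)$ entry of its inverse is therefore positive, and the Gohberg--Semencul solver of \cite{Gu} applies. Once two columns of the inverse are known, each linear system costs $\mathcal O(N\log N)$ operations. The factors $\kappa_\pm$ that determine the weights are given by the integrals \cite[(2.10), (2.11)]{Kw}. Our analysis treats the weights as exact.
\end{remark}

\section{Examples}\label{s5}
The optimal order depends only on $\beta$ and the ratio $d_+:d_-$. It equals $1+\beta/2$ for symmetric diffusion and $\beta$ for one-sided diffusion. Table \ref{tab} also lists the two ratios used in the experiments of \cite{Gu}. The entries are evaluations of (\ref{munu}), not measured rates.

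\begin{table}[ht]
\centering
\caption{The optimal order $1+m$ for constant coefficients.}\label{tab}
\begin{tabular}{lccc}
\toprule
$d_+:d_-$ & $\beta=1.2$ & $\beta=1.5$ & $\beta=1.8$\\
\midrule
$1:1$ & 1.600 & 1.750 & 1.900\\
$8:5$ & 1.403 & 1.678 & 1.876\\
$9:4$ & 1.323 & 1.633 & 1.860\\
$1:0$ & 1.200 & 1.500 & 1.800\\
\bottomrule
\end{tabular}
\end{table}

The second order rates reported in \cite{Gu} do not conflict with these values. The solutions there are multiples of $x^2(1-x)^2$, produced by sources containing $x^{2-\beta}$. Their boundary coefficient $\ell(u)$ vanishes, and with it the term in Lemma \ref{navot} that causes the barrier.

\section{Conclusions}\label{s6}
For the TSFCDE (\ref{pde}) with constant coefficients and admissible sources, the optimal spatial order of Toeplitz schemes is $1+m<2$ in every discrete $L_p$ norm, $1\le p\le\infty$. The rank condition that makes the matrices quick to invert also limits their accuracy. Discretizing the Wiener--Hopf factors reaches this limit.

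The lower bound does not cover modified boundary rows, post-processing, or graded grids. Nor does it cover uniform grids offset from the endpoints, where $\zeta(-m)$ is replaced by a Hurwitz zeta value that may vanish. The upper bound is proved only for constant coefficients. Extending it to a ratio $d_+(t):d_-(t)$ that varies in time, so that the boundary exponents move, remains open.

\end{document}
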